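\documentclass[fleqn,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\dint}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{The optimal uniform rate for approximating the spatial distribution function and the spatial depth by weighted subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gnettner, Yeon and Kokoszka showed that $n$ iid points approximate the spatial distribution function and the spatial depth uniformly on $\R^d$ at the dimension-invariant rate $n^{-1/2}$. We determine how far this rate can be improved if the $n$ points may be selected from the support of the distribution and given arbitrary probability weights. For both functions and all $n$ and $d$, the optimal worst-case error is $\sqrt{\min(d,n)}/n$ up to absolute constants, with no logarithmic factor. For the spatial distribution function in any fixed dimension $d\ge3$, equally weighted subsamples without repetition cannot attain this rate.
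\end{abstract}

\section{Introduction}

Let $P$ be a probability measure on $\R^d$, let $\|\cdot\|$ be the Euclidean norm, and write $\cS_x=x/\|x\|$ for the spatial sign, with $\cS_0=0$. The spatial distribution function and the spatial depth of $P$ are
\[
S_x(P)=\int\cS_{x-w}\dint P(w)\qquad\text{and}\qquad D_S(x,P)=1-\|S_x(P)\|.
\]
We compare $P$ with another probability measure $Q$ through
\[
\Delta_S(P,Q)=\sup_{x\in\R^d}\|S_x(P)-S_x(Q)\|,\quad
\Delta_D(P,Q)=\sup_{x\in\R^d}|D_S(x,P)-D_S(x,Q)|.
\]
Clearly $\Delta_D\le\Delta_S\le2$. Let $\mathcal Q_n(P)$ be the set of probability measures concentrated on at most $n$ points of the support of $P$. If $P$ is an empirical measure, these are its weighted subsamples, also called coresets.

Spatial distribution functions go back to \citet{Cha} and \citet{Kol}, and the spatial depth to \citet{VZ} and \citet{Ser}. Recently, \citet[Theorem 2.1]{GYK} proved that the empirical measure $\widehat P_n$ of $n$ iid observations from any $P$ satisfies
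\begin{equation}\label{eq:GYK}
\E\,\Delta_S(P,\widehat P_n)\le4\sqrt{\pi/n}.
\end{equation}

\paragraph*{Motivation and contribution}
Almost surely, $\widehat P_n$ belongs to $\mathcal Q_n(P)$. On the line it is far from the best element, since $n$ quantiles give an error of order $1/n$. It is therefore natural to ask what the best element achieves in $\R^d$, and whether any gain over \eqref{eq:GYK} can be dimension-invariant.

We show that the optimal worst-case error is of order $\sqrt{\min(d,n)}/n$. Thus, no rule for selecting and weighting observations has a better dimension-invariant rate than \eqref{eq:GYK}, even if the rule knows $P$ and only the depth is to be approximated. The order in \eqref{eq:GYK} can be improved exactly when $d=o(n)$. In particular, $N\ge d$ iid observations can be compressed to $\lceil\sqrt{dN}\rceil$ weighted ones while keeping a uniform error of order $N^{-1/2}$, and in the worst case this order of size is necessary.

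Spatial signs are mixtures of halfspace indicators, see \eqref{eq:proj} below. So the halfspace discrepancy bound of \citet{Mat} gives an error $C_d\,n^{-1/2-1/(2d)}$. The closest results with the rate $\sqrt d/n$ concern continuous functions. For kernel density estimates with a fixed bandwidth, \citet{PT} obtain this rate up to a factor $\sqrt{\log n}$, together with a lower bound; \citet{BR} sharpen the upper bound by chaining. \citet{KL} treat analytic kernels on bounded sets. \citet{HHHW} obtain the rate, up to logarithms, for the relative error in the median objective $\int\|x-w\|\dint P(w)$. This does not control its gradient $S_x(P)$ at the same rate. The spatial sign is discontinuous and has no bandwidth, so all length scales must be handled at once.

Our lower bound uses distant simplices, as in \citet{PT}, and a symmetry argument that makes the error visible in the depth. The upper bound iterates partial colorings \citep{Rot}, as \citet{RR} do for graph sparsification. The main step is to find, for any $m$ points, a large subspace of $\R^m$ on which Gaussian weights make the sum of spatial signs uniformly $O(\sqrt d)$ with sufficient probability. To construct it we use a matrix version of the obstacle problem by which \citet{OSS} bound the Riesz transform, and a log-determinant estimate that sums over all scales without loss.

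\section{Results}

We state the two theorems first and then prove the lemmas on which they rest.

\begin{Theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n,d\ge1$,
\[
c\,\frac{\sqrt{\min(d,n)}}n\le\sup_P\inf_{Q\in\mathcal Q_n(P)}\Delta_D(P,Q)
\le\sup_P\inf_{Q\in\mathcal Q_n(P)}\Delta_S(P,Q)\le C\,\frac{\sqrt{\min(d,n)}}n,
\]
where $P$ ranges over all probability measures on $\R^d$.
\end{Theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. If $d\ge n$, the upper bound follows from \eqref{eq:GYK}. It remains to prove the bound $C\sqrt d/n$, and we may assume that $n$ exceeds an absolute constant.

Let $\gamma_V$ denote the standard Gaussian measure on a subspace $V$. By \citet[Lemma 9 of the arXiv version]{Rot}, there are absolute constants $\delta_0,\varepsilon_0\in(0,1)$ such that the following holds for all large $m$. Let $V\subseteq\R^m$ have codimension at most $\delta_0m$, let $K\subseteq V$ be closed, convex and symmetric with $\gamma_V(K)\ge e^{-\delta_0m}$, and let $y\in(-1,1)^m$. Then there is $z\in K$ such that $y+z\in[-1,1]^m$ and at least $\varepsilon_0m$ coordinates of $y+z$ equal $\pm1$.

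Consider a probability measure $Q$ concentrated on $N>n$ atoms with masses $q_w>0$. Put $R=8/\varepsilon_0$, and let $W$ be the set of atoms with $q_w<R/N$, so that $m=|W|\ge N/2$. Apply the quoted result with $y_w=2Nq_w/R-1$ and with the subspace and convex set of Lemma~\ref{lem:gauss} for $\delta=\delta_0/7$. Replace $q_w$ by $q_w+Rz_w/(2N)$ for $w\in W$. Since $\sum_wz_w=0$, this gives a probability measure $Q'$, and
\[
\Delta_S(Q,Q')\le C\sqrt d/N.
\]
At least $\varepsilon_0N/2$ of the new masses equal $0$ or $R/N$, and at most $N/R=\varepsilon_0N/8$ of them can equal $R/N$. Hence $Q'$ has at most $(1-\varepsilon_0/4)N$ atoms.

By \eqref{eq:GYK}, some $Q\in\mathcal Q_{n^2}(P)$ satisfies $\Delta_S(P,Q)\le4\sqrt\pi/n$. Starting from it, repeat the step until at most $n$ atoms remain. The errors are dominated by a geometric series with sum at most $C\sqrt d/n$.
\end{proof}

The weights cannot be dispensed with. To see this, we embed the vector balancing game of \citet{Spe}, in the tree form used by \citet{BJMSS}, into a configuration of points.

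\begin{Theorem}\label{thm:equal}
For $d\ge3$ and $n\ge1$ there are $2n$ distinct points in $\R^d$, with empirical measure $P$, such that the empirical measure $Q$ of any $n$ distinct points among them satisfies
\[
\Delta_S(P,Q)\ge\frac{\sqrt{\lfloor\log_2(2n)\rfloor}}{4n}.
\]
\end{Theorem}

\begin{proof}
Put $k=\lfloor\log_2(2n)\rfloor$. For words $v\in\{\pm1\}^j$, define vectors in the plane spanned by $e_2,e_3$ recursively: $E_\emptyset=0$, $\theta_v$ is a unit vector orthogonal to $E_v$, and $E_{v\epsilon}=E_v+\epsilon\theta_v$ for $\epsilon=\pm1$. Then $\|E_v\|^2=j$. For small $\rho>0$ put
\[
c_v=\sum_{i=1}^jv_i\rho^{2i-1}e_1,\qquad w_v=c_v-\rho^{2j}\theta_v.
\]
Take the $2^k-1$ points $w_v$ with $j<k$, and place the remaining points at $2e_1,3e_1,\ldots$ Let $\ell$ be a word of length $k$. As $\rho\to0$, the sign $\cS_{c_\ell-w_v}$ tends to $\theta_v$ if $v$ is a prefix of $\ell$. For every other point $w$, the sign $\cS_{c_\ell-w}$ tends to $\pm e_1$.

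Given $Q$, put $\epsilon_w=1$ for the selected points and $\epsilon_w=-1$ for the others, so that $S_x(Q)-S_x(P)=(2n)^{-1}\sum_w\epsilon_w\cS_{x-w}$. Choose $\ell$ so that each proper prefix $v$ is followed by the letter $\epsilon_{w_v}$. The projection of $\sum_w\epsilon_w\cS_{c_\ell-w}$ onto the plane then tends to $E_\ell$, which has norm $\sqrt k$. There are finitely many selections, so one small $\rho$ works for all of them.
\end{proof}

\begin{Lemma}\label{lem:lower}
For all $n,d\ge1$ there is a finitely supported $P$ on $\R^d$ such that $\Delta_D(P,Q)\ge\sqrt{\min(d,n)}/(600n)$ for every $Q\in\mathcal Q_n(P)$.
\end{Lemma}

\begin{proof}
If $\min(d-1,n)\le1$, take $P=\frac34\delta_0+\frac1{8n}\sum_{i=1}^{2n}\delta_{ie_1}$. Some $ie_1$ is not an atom of $Q$. At this point $D_S(\cdot,Q)$ is continuous, whereas the two limits of $D_S(\cdot,P)$ along the axis differ by $1/(4n)$. So $\Delta_D(P,Q)\ge1/(8n)$, which suffices.

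Otherwise, let $k\ge2$ be the largest even integer not exceeding $\min(d-1,n)$. Then $k\ge\min(d,n)/2$. Put $b=\lceil2n/k\rceil$ and $p=1/(4bk)\ge1/(12n)$. With orthonormal vectors $e_0,\ldots,e_k$ and small $\rho>0$, let
\[
P=\frac34\delta_0+p\sum_{i=1}^b\sum_{l=1}^k\delta_{ie_0+\rho e_l}.
\]
Given $Q$, some cluster $i$ contains at most $k/2$ of its atoms. Let $q_l$ be the mass of $Q$ at $ie_0+\rho e_l$, and choose $I\subseteq\{1,\ldots,k\}$ with $|I|=k/2$ and $q_l=0$ for $l\notin I$. Put $q=\sum_lq_l$ and $\kappa=q^2-\sum_lq_l^2\ge0$. We test at the four points
\[
x=ie_0+\rho\xi,\qquad\xi=\epsilon e_0+k^{-1/2}\sum_{l\in J}e_l,\qquad\epsilon=\pm1,\quad J\in\{I,I^c\}.
\]
The distance $\|\xi-e_l\|$ is $r_1=(5/2-2k^{-1/2})^{1/2}$ for $l\in J$ and $r_0=(5/2)^{1/2}$ for $l\notin J$. As $\rho\to0$, uniformly in the weights,
\[
S_x(Q)=\sigma_Qe_0+\sum_lq_l\cS_{\xi-e_l}+o(1),\qquad
S_x(P)=\sigma_Pe_0+p\sum_l\cS_{\xi-e_l}+o(1).
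\]
Here $\sigma_Q$ and $\sigma_P$ are the mass to the left of cluster $i$ minus the mass to its right, so $\sigma_P\ge1/2$. Let $N_Q(\epsilon,J)$ and $N_P(\epsilon,J)$ be the squared norms of the main terms, and let $\eta=\max_{\epsilon,J}|N_Q-N_P|$. Then $\eta\le2\Delta_D(P,Q)+o(1)$. Expanding the square gives
\[
N_Q(\epsilon,J)=\sigma_Q^2+q^2+\frac{2\epsilon\sigma_Qq}r-\frac\kappa{r^2},
\]
with $r=r_1$ for $J=I$ and $r=r_0$ for $J=I^c$. By symmetry $N_P$ does not depend on $J$, and $N_P(1,J)-N_P(-1,J)\ge2kp/r_0$.

Suppose that $\eta\le kp/4$. Comparing $\epsilon=1$ with $\epsilon=-1$ for $J=I^c$ gives $\sigma_Qq\ge kp/2-\eta\ge kp/4$. Comparing the two choices of $J$ then gives
\[
2\eta\ge N_Q(-1,I^c)-N_Q(-1,I)\ge\frac{kp}2\Big(\frac1{r_1}-\frac1{r_0}\Big)
\ge\frac{kp}2\cdot\frac{r_0^2-r_1^2}{2r_0^3}\ge\frac{p\sqrt k}8.
\]
So $\eta\ge p\sqrt k/16$ in all cases. For small $\rho$, every $Q$ therefore satisfies $\Delta_D(P,Q)\ge\sqrt k/(400n)$, and the assertion follows.
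\end{proof}

From now on, $\delta\in(0,1)$ is fixed, $W\subset\R^d$ is a set of $m\ge1/\delta$ points, and $C$ denotes constants that depend only on $\delta$. For $z\in\R^W$ and a unit vector $u$, put
\[
F_z(x)=\sum_{w\in W}z_w\cS_{x-w},\qquad f_{x,u}(w)=\langle u,\cS_{x-w}\rangle.
\]
For a subspace $V\subseteq\R^W$ and a function $g$, let $\|g\|_V$ be the norm of the orthogonal projection of $(g(w))_{w\in W}$ onto $V$. It can only decrease when $V$ shrinks. If $z\sim\gamma_V$, then $\langle u,F_z(x)\rangle$ has standard deviation $\|f_{x,u}\|_V$. We write $\circ$ for the entrywise product of matrices, $\preceq$ for the semidefinite order, and $\|\cdot\|_{(p)}$ for the Schatten $p$-norm. Finally, $\cH_t$ is the reproducing kernel Hilbert space of the kernel $e^{-t\|x-y\|}$ on $\R^d$.

\begin{Lemma}\label{lem:gauss}
There is a subspace $V\subseteq\R^W$ of codimension at most $7\delta m$, on which $\sum_wz_w=0$, such that
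\[
\gamma_V\Big(\Big\{z\in V:\sup_{x\in\R^d}\|F_z(x)\|\le C\sqrt d\Big\}\Big)\ge e^{-\delta m}.
\]
\end{Lemma}

\begin{proof}
Let $V$ be the intersection of $\{\sum_wz_w=0\}$ with the subspaces of Lemmas~\ref{lem:var} and~\ref{lem:smooth}, and let $z\sim\gamma_V$. We cover $\R^d\setminus W$ by shells, count them, and bound $F_z$ on each.

\emph{The cover.} Choose sets $W_j\subseteq W$, $j\in\mathbb Z$, with $W_{j+1}\subseteq W_j$, such that distinct points of $W_j$ are at distance at least $2^j$ and every point of $W$ is at distance less than $2^j$ from $W_j$. They are obtained by starting from a single point for large $j$ and successively extending to maximal separated sets. For $p\in W_j$, let
\[
\Omega_{p,j}=\{x:2^j\le\|x-p\|\le2^{j+2},\ \dist(x,W)\ge2^{j-1}\}.
\]
If $2^j\le\dist(x,W)<2^{j+1}$, then $x\in\Omega_{p,j}$ for some $p\in W_j$. So these sets cover $\R^d\setminus W$. Define the \emph{gap} of the pair $(p,j)$ as
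\[
\Big\lfloor\min_{w\in W\setminus\{p\}}\big|\log_2\|w-p\|-j\big|\Big\rfloor.
\]

\emph{Counting.} We claim that, for every integer $k\ge1$,
\begin{equation}\label{eq:count}
\text{at most }(3k+11)m\text{ pairs }(p,j)\text{ have gap at most }k.
\end{equation}
For such a pair there is $w\in W$ with $2^{j-k-1}<\|w-p\|<2^{j+k+1}$. Fix $j$.

If $\|w-p\|\le2^{j-2}$, a point $p'\in W_{j-k-1}$ nearest to $w$ satisfies $0<\|p'-p\|<2^{j-1}$. It lies outside $W_j$ and determines $p$. So at most $|W_{j-k-1}|-|W_j|$ points $p$ are of this kind.

If $\|w-p\|>2^{j-2}$, a point $p'\in W_{j-2}$ nearest to $w$ satisfies $0<\|p'-p\|<2^{j+k+2}$. Either $p\notin W_{j+k+3}$, or else $p'\notin W_{j+k+3}$ and $p$ is the unique point of $W_{j+k+3}$ nearest to $p'$. So at most $2(|W_{j-2}|-|W_{j+k+3}|)$ points $p$ are of this kind. Both bounds telescope when summed over $j$, which proves \eqref{eq:count}.

\emph{An arbitrary shell.} Let $\Omega_{p,j}$ be nonempty and fix $y$ in it. By \eqref{eq:holder}, the Gaussian process $(x,u)\mapsto\langle u,F_z(x)-F_z(y)\rangle$ on $\Omega_{p,j}\times\mathbb S^{d-1}$ has increments with standard deviation at most
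\begin{equation}\label{eq:incr}
C\big(2^{-j}\|x-x'\|\big)^{1/5}+C\|u-u'\|.
\end{equation}
Its covering numbers at radius $\varepsilon\le1$ are therefore at most $(C/\varepsilon)^{6d}$, and Dudley's entropy bound shows that its expected supremum is at most $C\sqrt d$. Lemma~\ref{lem:var} gives $\E\|F_z(y)\|\le C\sqrt d$, and it bounds the variance of every $\langle u,F_z(x)\rangle$ by $C\sqrt d$. Gaussian concentration now yields, for $R>0$,
\begin{equation}\label{eq:shallow}
\mathbb P\Big(\sup_{x\in\Omega_{p,j}}\|F_z(x)\|>(C+R)\sqrt d\Big)\le\exp\big(-R^2\sqrt d/C\big).
\end{equation}

\emph{A shell with a large gap.} Let $(p,j)$ have gap $k\ge6$. Then $p\in W_{j+1}$, because a point of $W_{j+1}$ nearest to $p$ is within $2^{j+1}$, hence within $2^{j-k}$, and so equals $p$. For a suitable $\iota\in\{\pm1\}$, the pair $(p,j+\iota)$ has gap $k-1$. The condition on $\dist(x,W)$ in the definition of a shell is automatic when the gap is at least $3$. Thus
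\[
x\mapsto x^*=p+2^\iota(x-p)
\]
maps $\Omega_{p,j}$ onto $\Omega_{p,j+\iota}$. The process $\langle u,F_z(x)-F_z(x^*)\rangle$ also satisfies \eqref{eq:incr}, and by Lemma~\ref{lem:gap} its standard deviations are at most $\sigma=e^{Cd^2}2^{-k}$. Let $k_0=\lceil C'd^2\rceil$ with $C'$ large in terms of $\delta$. For $k>k_0$, Dudley's bound gives an expected supremum of at most $C\sigma\sqrt{d\log(1/\sigma)}\le2^{-k/2}$. By Markov's inequality,
\begin{equation}\label{eq:deep}
\mathbb P\Big(\sup_{x\in\Omega_{p,j}}\|F_z(x)-F_z(x^*)\|>2^{-k/4}\Big)\le2^{-k/4}.
\end{equation}

\emph{Conclusion.} Use the event in \eqref{eq:shallow} for gaps at most $k_0$ and the event in \eqref{eq:deep} for larger gaps. Choose first $C'$ and then $R$ large, depending only on $\delta$. Since $k_0$ is polynomial in $d$, \eqref{eq:count} shows that the probabilities $\pi_{p,j}$ of these events are at most $1/2$ and sum to at most $\delta m/2$. The complementary events are closed, convex and symmetric subsets of $V$. For such sets, the Gaussian correlation inequality \citep{Roy} states that the measure of an intersection is at least the product of the measures. So, with probability at least $\prod(1-\pi_{p,j})\ge e^{-\delta m}$, none of the events occurs.

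In that case, take any $x\notin W$ and apply the maps $x\mapsto x^*$ until the gap is at most $k_0$. This gives
\[
\|F_z(x)\|\le(C+R)\sqrt d+\sum_{k>k_0}2^{-k/4}.
\]
The bound extends to $x\in W$, because $F_z(x)=\lim_{t\to0}\frac12(F_z(x+te_1)+F_z(x-te_1))$.
\end{proof}

\begin{Lemma}\label{lem:gap}
Let $V$ satisfy \eqref{eq:rkhs} below. Let $p\in\R^d$, $r>0$ and an integer $k\ge6$ be such that no $w\in W$ has $2^{-k}r<\|w-p\|<2^kr$. If $x$ and $x^*$ lie on one ray from $p$, at distances in $[r/2,8r]$ from $p$, then
\[
\|f_{x,u}-f_{x^*,u}\|_V\le e^{Cd^2}2^{-k}.
\]
\end{Lemma}

\begin{proof}
Condition \eqref{eq:rkhs} is invariant under translation and scaling, so let $p=0$ and $r=1$. We write $\Lambda$ for quantities bounded by $e^{Cd^2}$.

The Fourier transform of $e^{-\|v\|}$ is $c_d(1+\|\xi\|^2)^{-(d+1)/2}$, where $|\log c_d|\le Cd^2$. Thus $\cH_1$ is the Sobolev space of order $(d+1)/2$. A function supported in the ball of radius $2$, whose partial derivatives of orders $0,\ldots,d+1$ are bounded by $1$, has $\cH_1$-norm at most $\Lambda$. Moreover, $\|\phi(t\,\cdot)\|_{\cH_t}=\|\phi\|_{\cH_1}$ for $\phi\in\cH_1$.

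Choose $\chi(w)=\chi_0(\|w\|^2)$ equal to $1$ for $\|w\|\le1$ and to $0$ for $\|w\|\ge2$, with derivatives up to order $d+1$ bounded by $\Lambda$. For $\chi_0$ one may take the indicator of $[-2,2]$, convolved $d+2$ times with the uniform density on $[0,1/(d+2)]$. With $g=f_{x,u}-f_{x^*,u}$, we have on $W$
\[
g=g\cdot\chi(2^k\,\cdot)+\sum_{i\ge k}g\cdot\big(\chi(2^{-i}\,\cdot)-\chi(2^{1-i}\,\cdot)\big).
\]
By Cauchy's estimates, the partial derivatives of $v\mapsto\cS_v$ of order $l\le d+2$ are at most $\Lambda\|v\|^{-l}$. Since $g(0)=0$, the first term has derivatives of orders $0,\ldots,d+1$ bounded by $\Lambda2^{-k}$ in the variable $2^kw$. For $\|w\|\ge32$ and $l\le d+1$, the mean value theorem bounds the derivatives of $g$ of order $l$ by $\Lambda\|w\|^{-l-1}$. So the $i$th term has such derivatives bounded by $\Lambda2^{-i}$ in the variable $2^{-i}w$. Apply \eqref{eq:rkhs} with $t=2^k$ and $t=2^{-i}$, respectively, and sum.
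\end{proof}

\begin{Lemma}\label{lem:var}
There is a subspace $V\subseteq\R^W$ of codimension at most $4\delta m$ such that, for all $y\notin W$ and all unit vectors $u$,
\[
\sum_{l=1}^d\|f_{y,e_l}\|_V^2\le Cd\qquad\text{and}\qquad\|f_{y,u}\|_V^2\le C\sqrt d.
\]
\end{Lemma}

\begin{proof}
We first prove the bounds on average. Let $\mathcal Y\subset\R^d\setminus W$ consist of $N\ge m$ points, each with a unit vector $u_y$. Apply Lemma~\ref{lem:obstacle} to $Z=W\cup\mathcal Y$ with $\alpha=1$, $\lambda=2(d+1)/\delta$, and $a$ equal to $1$ on $W$ and to $\sqrt{m/N}$ on $\mathcal Y$. Then $\tr M=2m$ and $\rank B\le\delta m/(d+1)$.

Extend vectors in $\R^W$ by zero to $Z$. Let $V_0$ consist of those $z\in\R^W$ for which $B$ annihilates $z$ and the $d$ vectors $(z_w\langle w,e_l\rangle)_w$. Its codimension is at most $\delta m$. For $z\in V_0$ we have $\sum_wB_{yw}z_w(y-w)=0$, and hence
\begin{equation}\label{eq:cancel}
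\sqrt{m/N}\,F_z(y)=\sum_{w\in W}M_{yw}z_w\cS_{y-w},\qquad y\in\mathcal Y.
\end{equation}
It follows that
\begin{equation}\label{eq:av1}
\frac1N\sum_{y\in\mathcal Y}\sum_{l=1}^d\|f_{y,e_l}\|_{V_0}^2\le\frac{\|M\|_{(2)}^2}m\le2\lambda\le Cd.
\end{equation}

For a single direction we use Gaussian projections, as in \citet{GYK} and in the treatment of Riesz transforms by \citet{Pis}. For $Y\sim\mathrm N(0,I_d)$,
\begin{equation}\label{eq:proj}
\cS_v=\sqrt{\pi/2}\;\E\big(Y\sgn\langle Y,v\rangle\big).
\end{equation}
Put $u_w=0$ for $w\in W$, and let $H=(M_{yw}\langle u_y,\cS_{y-w}\rangle)_{y,w\in Z}$. Then $H=\sqrt{\pi/2}\,\E(GT)$, where $G$ is diagonal with entries $\langle u_y,Y\rangle$ and $T_{yw}=M_{yw}\sgn\langle Y,y-w\rangle$. After sorting $Z$ by $\langle Y,\cdot\rangle$, the matrix $T$ is the difference of the two triangular parts of $M$. By Macaev's theorem \citep[Chapter III]{GK}, triangular truncation is bounded in $\|\cdot\|_{(4/3)}$ by a constant independent of the size of the matrix. So $\|T\|_{(4/3)}\le C\|M\|_{(4/3)}$. Moreover, every matrix $J$ satisfies
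\[
\E\|GJ\|_{(4)}^4=\sum_{y,y'}\E\big(G_{yy}^2G_{y'y'}^2\big)(JJ^\top)_{yy'}^2\le3\|J\|_{(4)}^4.
\]
By H\"older's inequality and duality,
\[
\|H\|_{(4/3)}^{4/3}\le C\|M\|_{(4/3)}^{4/3}\le C\lambda^{1/3}\tr M\le Cd^{1/3}m.
\]
Let $s_1\ge s_2\ge\cdots$ be the singular values of $H$ restricted to $V_0$. For $i>\delta m$ we get $s_i^{4/3}\le Cd^{1/3}$, so $\sum_{i>\delta m}s_i^2\le C\sqrt d\,m$. Removing from $V_0$ the first $\lfloor\delta m\rfloor$ right singular directions leaves a subspace $V_0'$ of codimension at most $2\delta m$. By \eqref{eq:cancel},
\begin{equation}\label{eq:av2}
\frac1N\sum_{y\in\mathcal Y}\|f_{y,u_y}\|_{V_0'}^2\le C\sqrt d.
\end{equation}

To pass to uniform bounds, let $\mathcal U=\{U:0\preceq U\preceq I,\ \tr(I-U)\le2\delta m\}$ and
\[
\Phi(U;y,u)=d^{-1/2}f_{y,u}^\top Uf_{y,u}+d^{-1}\sum_lf_{y,e_l}^\top Uf_{y,e_l}.
\]
The projection onto $V_0'$ belongs to $\mathcal U$. So \eqref{eq:av1} and \eqref{eq:av2} show that $\min_{U\in\mathcal U}\int\Phi(U;\cdot)\dint\mu\le C$ when $\mu$ is uniform on the pairs $(y,u_y)$. Since $\Phi$ is continuous for $y\notin W$, splitting and perturbing atoms extends this to every finitely supported probability measure $\mu$. Now $\Phi$ is linear in $U$, and $\mathcal U$ is convex and compact. The minimax theorem and the finite intersection property give one $U\in\mathcal U$ with $\Phi(U;y,u)\le C$ for all $(y,u)$. Let $V$ be spanned by the eigenvectors of $U$ with eigenvalue at least $1/2$. Its codimension is at most $4\delta m$, and $\|f\|_V^2\le2f^\top Uf$ for all $f$.
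\end{proof}

The first part of the next lemma is a consequence of the noncommutative maximal ergodic theorem of \citet{Yea}. We include a direct proof.

\begin{Lemma}\label{lem:smooth}
There is a subspace $V\subseteq\R^W$ of codimension at most $2\delta m$ such that
\begin{equation}\label{eq:rkhs}
\|g\|_V\le C\|g\|_{\cH_t}\qquad\text{for all }t>0\text{ and }g\in\cH_t.
\end{equation}
Moreover, if $x$ and $x'$ are at distance at least $h>0$ from $W$ and $\|x-x'\|\le16h$, then, for all unit vectors $u$,
\begin{equation}\label{eq:holder}
\|f_{x,u}-f_{x',u}\|_V\le C\big(\|x-x'\|/h\big)^{1/5}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $K_t=(e^{-t\|w-w'\|})$ and $\Gamma_r=(e^{-r\|w-w'\|^2})$, indexed by $W$. Both matrices are positive semidefinite, and the subordination formula reads
\begin{equation}\label{eq:sub}
K_t=\int_0^\infty\Gamma_r\,\rho_t(r)\dint r,\qquad\rho_t(r)=\frac t{2\sqrt\pi}\,r^{-3/2}e^{-t^2/(4r)}.
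\end{equation}

\emph{Proof of \eqref{eq:rkhs}.} Apply Lemma~\ref{lem:obstacle} with $Z=W$, $\alpha=2$, $a=(1,\ldots,1)$ and $\lambda=1/\delta$. Then $V_1=\ker B$ has codimension at most $\delta m$. For $z\in V_1$, the function $b(r)=z^\top(\Gamma_r\circ B)z$ is nonnegative and vanishes at $0$. By the Schur product theorem, $\Gamma_r\circ M\preceq\lambda I$, so
\[
z^\top\Gamma_rz=z^\top(\Gamma_r\circ M)z-b'(r)\le\lambda\|z\|^2-b'(r).
\]
Thus the average of $z^\top\Gamma_rz$ over any interval $[0,r_0]$ is at most $\lambda\|z\|^2$. The same then holds for its integral against any decreasing probability density. We have $\rho_t(r)\le Ct(t^2+r)^{-3/2}$, and this majorant is decreasing with integral $2C$. Therefore
\begin{equation}\label{eq:max}
z^\top K_tz\le C\|z\|^2,\qquad z\in V_1,\ t>0.
\end{equation}
Since $(\sum_wz_wg(w))^2\le\|g\|_{\cH_t}^2\,z^\top K_tz$, this proves \eqref{eq:rkhs} for every $V\subseteq V_1$.

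\emph{Choice of $V$.} By \citet{Sch}, the square root of a Euclidean metric is again Euclidean. So there are finitely many functions $\varphi_i$ on $W$ with $\sum_i(\varphi_i(w)-\varphi_i(w'))^2=\|w-w'\|$. We let functions act as diagonal matrices and put
\[
A_t=I+K_t,\qquad E_t(\varphi)=A_t^{-1/2}\varphi A_t^{1/2}-\varphi.
\]
The map $E_t$ is linear and vanishes on constants. Writing $\varphi$ in an eigenbasis of $A_t$ and using $s+1/s\ge2$ shows that $\tr(\varphi A_t^{-1/2}\varphi A_t^{1/2})\ge\tr\varphi^2$. Hence
\begin{align*}
\|E_t(\varphi)\|_{(2)}^2&\le\tr(A_t^{-1}\varphi A_t\varphi)-\tr\varphi^2\\
&=-\frac12\sum_{w,w'}(A_t^{-1})_{ww'}(A_t)_{ww'}\big(\varphi(w)-\varphi(w')\big)^2.
\end{align*}
Summed over $\varphi=\varphi_i$, the right side equals $\frac12\frac{\mathrm d}{\mathrm dt}\log\det A_t$. Since $1\le\det A_t\le2^m$, we obtain
\begin{equation}\label{eq:logdet}
\int_0^\infty\sum_i\|E_t(\varphi_i)\|_{(2)}^2\dint t\le m.
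\end{equation}
Let $\Pi$ be the orthogonal projection onto $V_1$. For families $\beta_{i,t}\in\R^W$ with $\int\sum_i\|\beta_{i,t}\|^2\dint t<\infty$, define
\[
\mathcal C\beta=\int_0^\infty\sum_i\Pi A_t^{1/2}E_t(\varphi_i)\beta_{i,t}\dint t.
\]
By \eqref{eq:max}, $\Pi A_t^{1/2}$ has operator norm at most $C$. So \eqref{eq:logdet} gives $\|\mathcal C\|_{(2)}^2\le Cm$. Let $V$ be the orthogonal complement in $V_1$ of the first $\lfloor\delta m\rfloor$ left singular vectors of $\mathcal C$. Then
\begin{equation}\label{eq:op}
\|\mathcal C\beta\|_V^2\le C\int_0^\infty\sum_i\|\beta_{i,t}\|^2\dint t.
\end{equation}

We also need that, for every $x\in\R^d$ and $s>0$, there are coefficients with
\begin{equation}\label{eq:expand}
e^{-s\|x-\cdot\|}=c_0+\sum_{i\ge1}c_i\varphi_i\quad\text{on }W,\qquad\sum_{i\ge1}c_i^2\le2s.
\end{equation}
Indeed, let $\nu\in\R^W$ have sum zero. By \eqref{eq:sub} and the identity $\int_0^\infty(1-e^{-rv^2})r^{-3/2}\dint r=2\sqrt\pi|v|$,
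\begin{align*}
\Big(\sum_w\nu_we^{-s\|x-w\|}\Big)^2&\le\nu^\top K_s\nu\le\frac s{2\sqrt\pi}\int_0^\infty\nu^\top\Gamma_r\nu\;r^{-3/2}\dint r\\
&=-s\sum_{w,w'}\nu_w\nu_{w'}\|w-w'\|=2s\sum_i\langle\nu,\varphi_i\rangle^2.
\end{align*}
Now \eqref{eq:expand} follows by duality. We take $(c_i)_{i\ge1}$ of minimal norm, so that it depends continuously on $s$.

\emph{Proof of \eqref{eq:holder}.} Write
\[
f_{x,u}=\int_0^\infty\psi_{x,t}\,\frac{\mathrm dt}t,\qquad\psi_{x,t}(w)=t\langle u,x-w\rangle e^{-t\|x-w\|}.
\]
Let $Y\sim\mathrm N(0,I_d)$ and $\zeta\sim\mathrm N(0,1)$ be independent. Then $e^{-t\|v\|}=\E\,e^{\mathrm it\langle Y,v\rangle/|\zeta|}$, and Gaussian integration by parts gives
\[
\psi_{x,t}(w)=\E\big(-\mathrm i|\zeta|\langle u,Y\rangle\,e^{\mathrm it\langle Y,x-w\rangle/|\zeta|}\big).
\]
This representation shows that $\|\psi_{x,t}\|_{\cH_t}^2\le\E(\zeta^2\langle u,Y\rangle^2)=1$ and
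\[
\|\psi_{x,t}-\psi_{x',t}\|_{\cH_t}^2\le t^2\,\E\big(\langle u,Y\rangle^2\langle Y,x-x'\rangle^2\big)\le3t^2\|x-x'\|^2.
\]
Assume $x\ne x'$ and put $\eta=\|x-x'\|/(16h)\le1$. For $\tau\ge1$, let $t_0=(\tau+\sqrt\tau)/h$. By \eqref{eq:rkhs},
\begin{equation}\label{eq:coarse}
\Big\|\int_0^{t_0}(\psi_{x,t}-\psi_{x',t})\,\frac{\mathrm dt}t\Big\|_V\le C\tau\eta.
\end{equation}
In the remaining integral, replace $t$ by $t+s(t)$, where $s(t)=\sqrt{t/h}$. With $\phi_t=e^{-s(t)\|x-\cdot\|}$ and $\omega(t)=1+s'(t)$, this gives
\[
\int_{t_0}^\infty\psi_{x,t}\,\frac{\mathrm dt}t=\int_{\tau/h}^\infty\phi_t\psi_{x,t}\,\omega(t)\,\frac{\mathrm dt}t,
\]
and $1\le\omega\le3/2$ on the range of integration. Since $\|\psi_{x,t}\|_{\cH_t}\le1$ and $K_t\preceq A_t$, the restriction of $\psi_{x,t}$ to $W$ equals $A_t^{1/2}v_t$ with $\|v_t\|\le1$. So, on $W$,
\[
\phi_t\psi_{x,t}=A_t^{1/2}\phi_tv_t+A_t^{1/2}E_t(\phi_t)v_t.
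\]
For the first term we use \eqref{eq:max} and the bound $\phi_t\le e^{-\sqrt{th}}$ on $W$. For the second, we expand $\phi_t$ by \eqref{eq:expand}, with coefficients $c_i(t)$, and apply \eqref{eq:op} to $\beta_{i,t}=c_i(t)\omega(t)v_t/t$ for $t\ge\tau/h$ and $\beta_{i,t}=0$ otherwise. The result is
\begin{equation}\label{eq:fine}
\Big\|\int_{t_0}^\infty\psi_{x,t}\,\frac{\mathrm dt}t\Big\|_V
\le C\int_{\tau/h}^\infty e^{-\sqrt{th}}\,\frac{\mathrm dt}t+C\Big(\int_{\tau/h}^\infty\frac{s(t)}{t^2}\dint t\Big)^{1/2}\le C\tau^{-1/4}.
\end{equation}
The same bound holds for $x'$. Taking $\tau=\eta^{-4/5}$ in \eqref{eq:coarse} and \eqref{eq:fine} proves \eqref{eq:holder}.
\end{proof}

It remains to prove the matrix analogue of the decomposition of \citet{OSS}.

\begin{Lemma}\label{lem:obstacle}
Let $Z\subset\R^d$ be finite, $\alpha\in\{1,2\}$ and $L=(\|p-q\|^\alpha)_{p,q\in Z}$. For $a\in\R^Z$ and $\lambda>\max_pa_p^2$, there are positive semidefinite matrices $M$ and $B$ with
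\[
aa^\top=M+L\circ B,\qquad M\preceq\lambda I,\qquad\tr M=\|a\|^2,\qquad\rank B\le\|a\|^2/\lambda.
\]
\end{Lemma}

\begin{proof}
Over all $B\succeq0$, minimize
\[
\frac12\sum_{p,q}L_{pq}B_{pq}^2+\tr\big((\lambda I-aa^\top)B\big).
\]
The diagonal entries are nonnegative and have positive coefficients $\lambda-a_p^2$. Each off-diagonal entry appears in a quadratic with positive leading coefficient. So a minimizer $B$ exists.

Put $M=aa^\top-L\circ B$. The optimality conditions are $\lambda I-M\succeq0$ and $(\lambda I-M)B=0$. Thus $M$ equals $\lambda I$ on the range of $B$ and leaves $\ker B$ invariant. For $z\in\ker B$, the function
\[
t\mapsto\sum_{p,q}z_pz_qe^{-tL_{pq}}B_{pq},\qquad t\ge0,
\]
is nonnegative by the Schur product theorem and vanishes at $0$. Its derivative at $0$, which is $-z^\top(L\circ B)z$, is therefore nonnegative. Hence $z^\top Mz\ge0$, and so $M\succeq0$. Since $L$ has zero diagonal, $\|a\|^2=\tr M\ge\lambda\rank B$.
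\end{proof}

\begin{Remark}
The upper bound in Theorem~\ref{thm:main} uses knowledge of $P$, which in applications is the empirical measure of a larger sample. It does not give a faster estimator from only $n$ iid observations, and we make no claim about running time. The lower bound does not cover points outside the support of $P$ or negative weights. Theorem~\ref{thm:equal} concerns $\Delta_S$ only, and the exact order for equal weights is not determined here.
\end{Remark}

\begin{thebibliography}{99}\small

\bibitem[Bansal et~al.(2022)]{BJMSS} N.~Bansal, H.~Jiang, R.~Meka, S.~Singla and M.~Sinha. Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem[Bozzai and Rothvoss(2023)]{BR} R.~Bozzai and T.~Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv preprint, 2023.

\bibitem[Chaudhuri(1996)]{Cha} P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872, 1996.

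\bibitem[Gnettner et~al.(2026)]{GYK} F.~Gnettner, H.~Yeon and P.~Kokoszka. Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092, 2026.

\bibitem[Gohberg and Krein(1970)]{GK} I.~C.~Gohberg and M.~G.~Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem[Huang et~al.(2023)]{HHHW} L.~Huang, R.~Huang, Z.~Huang and X.~Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

\bibitem[Karnin and Liberty(2019)]{KL} Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning. \emph{Conference on Learning Theory}, 2019.

\bibitem[Koltchinskii(1997)]{Kol} V.~I.~Koltchinskii. M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25, 435--477, 1997.

\bibitem[Matou\v{s}ek(1995)]{Mat} J.~Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 593--601, 1995.

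\bibitem[Ouyang et~al.(2026)]{OSS} Y.~Ouyang, D.~Spector and C.~B.~Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\R^n$. arXiv:2608.18068, 2026.

\bibitem[Phillips and Tai(2020)]{PT} J.~M.~Phillips and W.~M.~Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.} 63, 867--887, 2020.

\bibitem[Pisier(1988)]{Pis} G.~Pisier. Riesz transforms: a simpler analytic proof of P.~A.~Meyer's inequality. \emph{S\'eminaire de Probabilit\'es XXII}, 485--501, 1988.

\bibitem[Reis and Rothvoss(2020)]{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{Symposium on Discrete Algorithms}, 2020.

\bibitem[Rothvoss(2017)]{Rot} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.} 46, 224--234, 2017. arXiv:1404.0339.

\bibitem[Royen(2014)]{Roy} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145, 2014.

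\bibitem[Schoenberg(1938)]{Sch} I.~J.~Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 522--536, 1938.

\bibitem[Serfling(2002)]{Ser} R.~Serfling. A depth function and a scale curve based on spatial quantiles. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 25--38. Birkh\"auser, 2002.

\bibitem[Spencer(1977)]{Spe} J.~Spencer. Balancing games. \emph{J. Combin. Theory Ser. B} 23, 68--74, 1977.

\bibitem[Vardi and Zhang(2000)]{VZ} Y.~Vardi and C.-H.~Zhang. The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426, 2000.

\bibitem[Yeadon(1977)]{Yea} F.~J.~Yeadon. Ergodic theorems for semifinite von Neumann algebras I. \emph{J. London Math. Soc.} (2) 16, 326--332, 1977.

\end{thebibliography}
\end{document}
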